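\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bOne}[1]{\mathbf{1}\{#1\}}
\newcommand{\Node}{\mathsf{node}}
\newcommand{\Ask}{\mathsf{ask}}
\newcommand{\Link}{\mathsf{link}}
\newcommand{\Bit}{\mathsf{bit}}
\newcommand{\Help}{\mathsf{help}}
\newcommand{\Goal}{\mathsf{goal}}

\title{The Computational Price of Bayes-Optimal Learning\\ with Probabilistic Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian online learning with probabilistic graph feedback. There are $K$ Bernoulli arms with independent priors, and playing arm $i$ reveals a reward of arm $j$ with a known probability $p_{ij}$. Without side observations, the Gittins index policy comes within a constant factor of the optimal $T$-round Bayesian regret $R^*$. We determine how close an efficient policy can come when side observations are present.
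(a) We give a polynomial-time policy with regret $\widetilde O(\sqrt{T(R^*+1)})$ for every graph, prior and horizon, where the hidden factor is polylogarithmic in $KT$.
(b) No power of $T$ can be saved unless $\mathrm{PSPACE}=\mathrm{BPP}$. For every rational $\alpha\in[0,1)$ and small $\epsilon>0$, it is PSPACE-hard to distinguish $R^*\le T^{\alpha+\epsilon}$ from $R^*\ge T^{(1+\alpha)/2-\epsilon}$.
Hardness within polynomial factors persists for deterministic graphs with all self-loops and for cascade feedback. In contrast, the optimal simple regret can be approximated efficiently within a factor $1+\epsilon$, using polylogarithmically more rounds.
\end{abstract}

\section{Introduction}

A learner who repeatedly chooses among $K$ arms often learns about arms that it did not choose. Feedback graphs describe such side observations \cite{mannor}. Li, Chen, Wen and Leung \cite{li} let every edge fire with its own probability, either for one step or in a cascade. They studied the regret on a fixed instance as the horizon tends to infinity, and listed finite-time lower bounds and Bayesian regret among the remaining problems.

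The underlying question is how to make the best use of a given graph in a given number of rounds. For a fixed instance, it is not even clear what finite-time optimality should mean \cite{marinov}. With a prior the meaning is exact: every graph, prior and horizon have an optimal regret $R^*$, and dynamic programming attains it in exponential time. If the arms are independent and each arm reveals only itself, the problem decomposes over the arms, and the index policy of Gittins \cite{gittins} has regret $O(R^*)$ (see Section~\ref{sec:discussions}). Side observations leave the posterior a product distribution, so one may hope that some efficient rule still comes close to $R^*$.

We show that this hope fails by a polynomial factor, and we find the factor. \emph{The best guarantee available in polynomial time is the geometric mean of the optimal regret $R^*$ and the trivial regret $T$.} Our results are the following.

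\begin{enumerate}
\item It is PSPACE-hard to distinguish $R^*\le T^{\alpha+\epsilon}$ from $R^*\ge T^{(1+\alpha)/2-\epsilon}$, even when every prior has at most three support points (Theorem~\ref{thm:hard}). Approximation within a polynomial factor remains PSPACE-hard in the classical model of deterministic graphs with self-loops, and in the cascade model (Theorem~\ref{thm:variants}).
\item Pure exploration is tractable. For every one-step graph and all independent priors, an efficient procedure matches the simple regret of the best adaptive $n$-round policy up to a factor $1+\epsilon$ and a small additive error, in $\widetilde O(n/\epsilon)$ expected rounds (Theorem~\ref{thm:simple}).
\item This procedure yields an efficient policy with regret $\widetilde O(\sqrt{T(R^*+1)})$ (Theorem~\ref{thm:regret}). Hence, on instances with $R^*\le T^\alpha$, $0<\alpha<1$, the optimal exponent for efficient policies is exactly $(1+\alpha)/2$, unless $\mathrm{PSPACE}=\mathrm{BPP}$.
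\end{enumerate}

\paragraph{Related work}
Minimax regret is known up to logarithmic factors for broad classes of deterministic graphs \cite{alon,kocak}, and Esposito et al.\ \cite{esposito} treat probabilistic graphs. Bayesian regret under graph feedback has been bounded for Thompson sampling and information-directed sampling \cite{tossou,liu,hao}. These bounds hold uniformly over priors and involve clique cover, independence or domination numbers. They do not compare a policy with the best policy for the given prior. Prior-dependent bounds are available for ordinary and linear bandits \cite{lai,atsidakou,zhu}.

For independent arms without side observations, the finite-horizon reward admits constant-factor approximations \cite{guha,gupta}, and the fastest way to bring one of several Markov chains to a target is an index rule \cite{golf}. We borrow from this work the idea of putting a price on time and solving one stopping problem per arm. Those analyses rely on each play moving a single arm, whereas one play here may move all of them. Greedy guarantees based on adaptive submodularity \cite{golovin} do not apply either, since a sample can become more valuable after other samples are seen.

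The closest hardness results are those of Papadimitriou and Tsitsiklis for partially observed Markov decision processes \cite{pt87} and restless bandits \cite{pt99}, and those of Condon et al.\ \cite{condon} on approximating stochastic optimization problems. Such reductions are free to design state transitions or constraints. Here the hidden parameters are independent and never change, and every arm is always available. Exact budgeted learning with independent arms is NP-hard \cite{madani}. We know of no earlier PSPACE-hardness or polynomial inapproximability result for the Bayesian regret of static independent arms. Our reduction uses the interactive proof for PSPACE \cite{lfkn,shamir,shen}. The idea of drawing its challenges from a random oracle comes from Fiat and Shamir \cite{fiat}, and the notion of soundness against a prover who can backtrack comes from \cite{bcs,canetti}. What we add is a way to build the oracle and the verifier out of independent arms.

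\section{Settings}

An instance consists of $K\ge2$ arms, probabilities $p_{ij}\in[0,1]$, priors $\pi_1,\dots,\pi_K$ with finite support in $[0,1]$, and a horizon $T$. The learner knows the instance. The means $\theta_j\sim\pi_j$ are drawn independently and are hidden. In round $t$ the learner plays an arm $a_t$. Each arm $j$ draws a reward $X_t(j)\sim\mathrm{Ber}(\theta_j)$, and each edge $(i,j)$ is realized with probability $p_{ij}$, all independently. Following \cite{li}, there are two feedback models, and neither requires self-loops.

\paragraph{One-Step Triggering} The pair $(j,X_t(j))$ is observed exactly when the edge $(a_t,j)$ is realized. This is our model unless we say otherwise. It includes all deterministic graphs.

\paragraph{Cascade Triggering} The pair $(j,X_t(j))$ is observed exactly when a nonempty path of realized edges leads from $a_t$ to $j$.

\medskip
Let $\theta^*=\max_j\theta_j$. The regret of a policy is
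\[
R(T)=\EE\sum_{t=1}^T(\theta^*-\theta_{a_t}),
\]
where the expectation includes the prior, and $R^*=R^*(T)$ is its minimum over all policies. A policy that stops and recommends an arm $\hat a$ has \emph{simple regret} $\EE[\theta^*-\theta_{\hat a}]$. We write $S^*(n)$ for the least simple regret of a policy that plays $n$ rounds.

A policy is \emph{efficient} if it is a randomized algorithm that takes the instance as input and runs in polynomial time. Probabilities and support points are rational numbers written in binary, and $T$ is written in unary. We describe our algorithms in exact arithmetic; carrying them out with polynomially many bits changes the bounds negligibly.

\section{Computational Lower Bounds}

\subsection{Lower Bound for One-Step Triggering}

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in[0,1)$ and $0<\epsilon<(1-\alpha)/4$. It is PSPACE-hard to distinguish instances with
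\[
R^*\le T^{\alpha+\epsilon}\qquad\text{from instances with}\qquad R^*\ge T^{(1+\alpha)/2-\epsilon},
\]
even when every prior has at most three support points.
\end{theorem}

\begin{corollary}\label{cor:policy}
Let $\alpha\in(0,1)$ and $\beta<(1+\alpha)/2$. If an efficient policy has regret $O(T^\beta)$ on all instances with $R^*\le T^\alpha$, then $\mathrm{PSPACE}=\mathrm{BPP}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hard} with $\alpha'$ and $\epsilon$ such that $\alpha'+\epsilon\le\alpha$ and $(1+\alpha')/2-\epsilon>\beta$. The regret of the policy is $O(T^\beta)$ in the first case and at least $T^{(1+\alpha')/2-\epsilon}$ in the second. Polynomially many simulations, with $\theta$ drawn from the prior, tell the cases apart.
\end{proof}

We use the interactive proof for quantified Boolean formulas in the following form. A \emph{transcript} is a sequence $(b_1,r_1,\dots,b_k,r_k)$ of bits $b_i$ and field elements $r_i$.

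\begin{lemma}[\cite{lfkn,shamir,shen}]\label{lem:ip}
There is a constant $c$ with the following property. Given a quantified Boolean formula $\psi$ of length $n$ and a prime field $\FF$ of size at most $2^n$, one can construct in polynomial time an integer $m\le n^c$ and a NAND circuit of size at most $n^c$ that accepts or rejects transcripts with $m$ pairs, such that:
\begin{enumerate}
\item[(i)] If $\psi$ is true, each $b_k$ can be chosen as a function of the preceding pairs so that the circuit accepts for all $r_1,\dots,r_m$.
\item[(ii)] If $\psi$ is false, there is a set of \emph{doomed} transcripts that contains the empty transcript and no accepted one. For each doomed transcript with fewer than $m$ pairs and each bit $b$, appending $(b,r)$ gives a doomed transcript for all but at most $n^c$ values of $r$.
\end{enumerate}
\end{lemma}

This is Shen's protocol with each of the prover's polynomials sent bit by bit. Only the field element that follows the last bit of a polynomial is used as a challenge. A transcript is doomed if a check has failed or the verifier's current claim is false. Property (ii) holds because distinct polynomials of degree at most $n^c$ agree in at most $n^c$ points. It is called round-by-round soundness in \cite{canetti}.

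The idea of the reduction is as follows. Edges fire rarely, so the learner can afford to use an arm as a source of information only if it knows that the arm is nearly optimal. Knowing such an arm in a given group therefore acts like having proved a statement, and edges act like inference rules. We arrange the rules so that the optimal arms can be reached only by producing an accepted transcript.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\psi$ have length $n$, which we may assume is large. Let $T$ be a power of two of size $n^{\Theta(1)}$, with a sufficiently large exponent depending on $\alpha$ and $\epsilon$, such that
\[
v=T^{-(1-\alpha)/2}\qquad\text{and}\qquad p=T^{-(1+\alpha)/2}
\]
are powers of two and $n^c\le1/v$. Note that $p\le v$, $v/p=T^\alpha$ and $vT=1/p$. Let $M$ be a prime in $[v^{-3},2v^{-3}]$, and apply Lemma~\ref{lem:ip} with $|\FF|=M$. Put
\[
\lambda=(\log_2T)^2,\qquad q=\lambda/M,\qquad \gamma_i=2^iv\quad(0\le i\le D),
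\]
where $D$ is defined by $\gamma_D=1/2$. A probability $e^{-\Omega(\lambda)}$ is smaller than any inverse polynomial in $T$.

\paragraph{Step 1: inference rules.}
There are exponentially many transcripts, so we refer to a transcript with $k$ pairs and last field element $r$ by the short \emph{name} $(k,r)$. The empty transcript has the name $(0,0)$. We introduce formal symbols, called \emph{atoms}, and rules between them. The start atom is $\Node(0,0)$. The atom $\Bit(k,r,i,\sigma)$ is meant to say that bit $i$ of the transcript named $(k,r)$ equals $\sigma$. For all names $(k,r)$ with $k<m$, bits $b$ and $r'\in\FF$, the rules are
\begin{align*}
\Node(k,r)&\to\Ask(k,r,b),\\
\Ask(k,r,b)&\rightsquigarrow\Link(k,r,b,r'),\\
\Link(k,r,b,r')&\to\Node(k+1,r'),\\
\Link(k,r,b,r')&\to\Bit(k+1,r',i,\sigma)&&\text{if appending $(b,r')$ writes $\sigma$ at position $i$},\\
\Link(k,r,b,r')\wedge\Bit(k,r,i,\sigma)&\to\Bit(k+1,r',i,\sigma)&&\text{for earlier positions $i$ and both $\sigma$}.
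\end{align*}
The rule marked $\rightsquigarrow$ will be available only for a hidden random set of values $r'$. For $k=m$ we let $i$ range also over the gates of the circuit. If gate $i$ has inputs $i'$ and $i''$, we add
\[
\Bit(m,r,i',\sigma')\wedge\Bit(m,r,i'',\sigma'')\to\Bit(m,r,i,\mathrm{NAND}(\sigma',\sigma''))
\]
for all $r,\sigma',\sigma''$. Finally we add $\Bit(m,r,\mathrm{output},1)\to\Goal$ for all $r$.

Call a rule $A\wedge B\to C$ a \emph{junction}. Each junction will own $DM$ arms, called its \emph{candidates}. For each candidate $z$ we add an atom $\Help(z)$ and the rule $B\to\Help(z)$.

Next we reduce the fan-out. A \emph{use} of an atom $A$ is a rule $A\to C$ or a junction whose first premise is $A$. We give each use a private copy of $A$, and connect $A$ to its copies by a binary tree of new atoms and one-premise rules, of depth $O(\log T)$.

\paragraph{Step 2: the instance.}
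A \emph{pool} is a set of $M$ arms, each of which is \emph{live} independently with probability $q$. An arm that is not live has mean $0$. A live arm has mean $1-v$, except as stated below. An arm \emph{broadcasts} to a pool if it has an edge of probability $p$ to every arm of the pool.

\begin{itemize}
\item Every atom has a pool. Live arms in the pool of $\Goal$ have mean $1$. The pool of the start atom is replaced by a single arm that is surely live.
\item For each rule $A\to C$, every arm of $A$ broadcasts to the pool of $C$.
\item For each atom $\Ask(k,r,b)$ there is an extra pool of \emph{oracle arms} $(k,r,b,r')$, $r'\in\FF$. Every arm of $\Ask(k,r,b)$ broadcasts to this pool, and the oracle arm $(k,r,b,r')$ broadcasts to the pool of $\Link(k,r,b,r')$.
\item The candidates of a junction $A\wedge B\to C$ form pools $Z_1,\dots,Z_D$. A live arm of $Z_i$ is \emph{faulty} with probability $1/2$, and then has mean $(1-v)(1-\gamma_i)$. Let $Z_0$ and $Z_{D+1}$ be the pools of $A$ and $C$. Every arm of $Z_{i-1}$ broadcasts to $Z_i$, for $1\le i\le D+1$. For each candidate $z\in Z_i$, every arm of $\Help(z)$ has a \emph{probe} edge to $z$ of probability $p/\gamma_i$.
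\end{itemize}

There are no other edges. Each arm either broadcasts to at most two pools or has a single probe edge. The priors are independent with at most three support points. The construction takes polynomial time, and $K\le v^{-c_1}$ for an absolute constant $c_1$.

Informally, a junction needs $A$ to locate the few live candidates, and it needs $B$ to learn which of them are not faulty.

\paragraph{Step 3: if $\psi$ is true.}
Call an arm \emph{good} if it is live and not faulty. Except with probability $e^{-\Omega(\lambda)}$, every pool has a good arm and at most $2\lambda$ live arms. A \emph{block} consists of $\lambda/p$ plays of one arm. By Chernoff bounds, each of the following holds except with probability $e^{-\Omega(\lambda)}$.
\begin{itemize}
\item A block on a broadcasting arm identifies all live arms in the receiving pools. Indeed, live arms have mean at least $1/4$, so each shows a reward $1$ during the block, and other arms never do.
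\item A block on an arm of $\Help(z)$ decides whether a live candidate $z\in Z_i$ is faulty. Indeed, the number of zero rewards observed is binomial. Its mean is $\lambda v/\gamma_i\le\lambda/2$ if $z$ is good and at least $\lambda$ if $z$ is faulty.
\end{itemize}

So a learner who knows good arms for the premises of a rule can find a good arm for its conclusion while playing only good arms. A one-premise rule takes one block. The rule $\rightsquigarrow$ takes two blocks, with $r'$ given by any live oracle arm. At a junction the learner proceeds through $i=1,\dots,D$. It finds the live arms of $Z_i$ from a good arm of $Z_{i-1}$. For each of them it walks down the tree from $B$ to the corresponding $\Help$ atom and probes, which gives a good arm of $Z_i$. A last block reaches $C$. A junction thus takes $O(\log^4T)$ blocks.

The learner now follows the strategy of Lemma~\ref{lem:ip}(i). It derives the $m$ links of an accepted transcript, copies the bits along them, evaluates the circuit and derives $\Goal$. From then on it plays an arm of mean $1$. This uses $O(n^{c_2}\log^4T)$ blocks for an absolute constant $c_2$, each with regret at most $\lambda v/p$. Hence
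\[
R^*=O(n^{c_2}\,T^\alpha\log^6T),
\]
which is at most $T^{\alpha+\epsilon/2}$ by the choice of $T$.

\paragraph{Step 4: if $\psi$ is false.}
We first strengthen the feedback. Every observation of an arm reveals whether the arm is live. Every observation of a candidate in $Z_i$ is, independently with probability $\gamma_i$, declared a \emph{test}, and a test also reveals whether the candidate is faulty. The original reward can be simulated from this feedback. It is $0$ if the arm is not live, or if the observation is a test of a faulty arm. Otherwise it is $\mathrm{Ber}(1-v)$, or $1$ in the pool of $\Goal$. So it suffices to consider an arbitrary policy with the stronger feedback. Given the history, the arms are independent, an unobserved arm is live with probability $q$, and an untested live candidate is faulty with probability $1/2$.

An arm is \emph{found} once it has been observed and is live. The start arm is found from the outset. An atom is \emph{derived} once its pool contains a found arm. A junction is \emph{enabled} once its first premise and at least one of its $\Help$ atoms are derived. When an oracle arm $(k,r,b,r')$ is found, we give the name $(k+1,r')$ the transcript of $(k,r)$ followed by $(b,r')$.

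The following events in a round are \emph{accidents}. Conditions on the played arm and on junctions refer to the start of the round.
\begin{enumerate}
\item[(A1)] The played arm is not found, and either its broadcast finds a new arm or its probe makes a test.
\item[(A2)] A probe finds a new arm.
\item[(A3)] A broadcast tests a live candidate of a junction that is not enabled.
\item[(A4)] The played arm lies in the pool $Z_D$ of a junction that is not enabled, and it finds a new arm.
\item[(A5)] The played arm is found and it finds a new oracle arm $(k,r,b,r')$, where either $(k+1,r')$ already has a transcript or the new transcript is not doomed.
\item[(A6)] The number of found arms in some pool exceeds $2\lambda$.
\end{enumerate}

\emph{Claim. Until the first accident, no live candidate of a junction that is not enabled has been tested, and $\Goal$ is not derived.}

By (A1) and (A2), every new arm is found by a broadcast from an arm found earlier. Suppose that a live candidate is tested while its junction is not enabled. By (A3) the test comes from a probe, and by (A1) a $\Help$ atom of the junction is already derived. By (A2) the candidate was found earlier. Tracing it back through $Z_i,Z_{i-1},\dots,Z_0$ shows that the first premise is derived too. So the junction is enabled, a contradiction.

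Together with (A4), the first observation shows that every derived atom follows by a rule from atoms derived earlier, where $\rightsquigarrow$ is used only for found oracle arms. By (A5), each name receives at most one transcript, and that transcript is doomed. By induction over the rules, every derived $\Bit$ atom is a true statement about the transcript of its name. No doomed transcript is accepted, so $\Goal$ is not derived. This proves the claim.

Let $\ell_t$ be the conditional expectation of $1-\theta_{a_t}$ given the history and $a_t$, and put $\Lambda=\EE\sum_t\ell_t$. Let $N_t$ be the number of oracle arms found before round $t$, so that $\EE N_t\le\lambda pT$. Condition on a history without accidents and on $a_t$. We bound the probability of each accident in round $t$.
\begin{itemize}
\item (A1) has probability at most $2Mqp=2\lambda p$, and it requires $\ell_t\ge1-q\ge1/2$. So its probability is at most $4\lambda p\ell_t$.
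\item (A2) has probability at most $pq/v$.
\item For (A3) in $Z_i$, the conditional expected number of live arms in $Z_i$ is at most $3\lambda$, so the probability is at most $3\lambda p\gamma_i$. The played arm lies in $Z_{i-1}$. If $i=1$, then $\ell_t\ge v$. If $i\ge2$, the claim shows that the played arm is not found or is untested, so $\ell_t\ge\gamma_{i-1}/2$. In both cases $\ell_t\ge\gamma_i/4$, and the probability is at most $12\lambda p\ell_t$.
\item (A4) has probability at most $\lambda p$. By the claim it requires $\ell_t\ge\gamma_D/2=1/4$, so its probability is at most $4\lambda p\ell_t$.
\item (A5) has probability at most $pq(N_t+n^c)$, by Lemma~\ref{lem:ip}(ii).
\end{itemize}
The probability that (A6) ever occurs is $e^{-\Omega(\lambda)}$. We sum over $t$ and use $pT=1/v$, $n^c\le1/v$ and $q\le\lambda v^3$. This gives
\begin{equation}\label{eq:accident}
\PP[\text{accident}]\le20\lambda p\Lambda+pTq\Big(\frac1v+\lambda pT+n^c\Big)+e^{-\Omega(\lambda)}=20\lambda p\Lambda+o(1).
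\end{equation}

If an accident has probability at least $1/2$, then $\Lambda\ge1/(80\lambda p)$. Otherwise we use that $\ell_t\ge v$ as long as $\Goal$ is not derived, which gives $\Lambda\ge vT/2=1/(2p)$. Finally, $\theta^*=1$ except with probability $e^{-\lambda}$, so the regret is at least $\Lambda-Te^{-\lambda}$. Therefore
\[
R^*=\Omega\big(T^{(1+\alpha)/2}/\log^2T\big).
\]
Deciding whether $\psi$ is true is PSPACE-complete, and the theorem follows.
\end{proof}

\subsection{Lower Bounds for Deterministic Graphs and Cascade Triggering}

The hardness does not depend on rare edges or on the absence of self-loops.

\begin{theorem}\label{thm:variants}
(a) For deterministic graphs with all self-loops and every $\epsilon\in(0,1/6)$, it is PSPACE-hard to distinguish $R^*\le T^\epsilon$ from $R^*\ge T^{1/3-\epsilon}$.

(b) There is a constant $\alpha_0<1$ such that Theorem~\ref{thm:hard} holds under cascade triggering for all rational $\alpha\in[\alpha_0,1)$.
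\end{theorem}

\begin{proof}
(a) Use the construction above with $v=T^{-1/3}$ and a prime $M\in[T^3,2T^3]$. Give every broadcast and probe edge probability $1$, and add all self-loops. Live arms of $\Help$ atoms now have mean $1-v^2$, and live arms of $\Goal$ have mean $1-v$. Every arm of $\Goal$ has an edge to one extra \emph{prize} arm, which also has a self-loop. The prize is live, with mean $1$, with probability $\lambda v$, and otherwise has mean $0$. The instance consists of $1/v$ disjoint copies of this construction.

Suppose $\psi$ is true. A broadcasting block now has $\lambda$ rounds, and a probing block for $Z_i$ has $\lambda/\gamma_i$ rounds. Both work as in Step~3 and have regret at most $\lambda v$. The learner derives $\Goal$ in every copy and inspects every prize. One prize is live except with probability $e^{-\lambda}$. Hence $R^*=O(n^{c_2}\log^6T)\le T^\epsilon$.

Suppose $\psi$ is false. Define accidents in each copy as in Step~4, with two changes. First, (A1) now covers every play of an arm that is not found, and such a play has $\ell_t\ge1/2$. Second, (A3) also covers tests through a self-loop. For a found and untested candidate in $Z_i$, this adds probability $\gamma_i\le2\ell_t$. The claim holds in each copy with the same proof. The bounds for (A3)--(A5) otherwise hold with $p=1$, and (A2) has probability at most $q$. As in \eqref{eq:accident}, the expected number of copies with an accident is at most
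\[
O(\lambda\Lambda)+Tq(1+\lambda T+n^c)+o(1)=O(\lambda\Lambda)+o(1).
\]
A prize is observed only by playing it or an arm of its $\Goal$ pool. None of these arms is found before an accident in that copy, so a prize is observed only in a copy with an accident. Each prize is live with probability $\lambda v$ when first observed. Thus a live prize is observed with probability $O(\lambda^2v\Lambda)+o(1)$. Until then, $\ell_t\ge v^2$. It follows that
\[
\Lambda\ge\min\big\{v^2T/2,\ \Omega(1/(\lambda^2v))\big\}=\Omega(T^{1/3}/\lambda^2),
\]
and again the regret is at least $\Lambda-Te^{-\lambda}$.

(b) Take the instances of Theorem~\ref{thm:hard}. Every edge has probability at most $p/v$. The two feedback models agree in a round unless a path of two edges from the played arm is realized, which has probability at most $K^2(p/v)^2$. Their optimal regrets therefore differ by at most
\[
T^2K^2(p/v)^2=K^2v^{-4}\le T^{(c_1+2)(1-\alpha)}.
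\]
This is at most $T^\alpha$ when $\alpha\ge\alpha_0=(c_1+2)/(c_1+3)$, and the bounds of Steps~3 and~4 absorb it.
\end{proof}

\section{Algorithm and Analysis}

We now give a policy that matches Theorem~\ref{thm:hard}. It has three layers: a search for an arm above a given level, a procedure for simple regret, and a rule for when to commit.

Our procedures discard some observations. Every decision, including the decision to retain an observation, depends only on previously retained observations and on independent randomness. The posterior given the retained data is therefore the product of the usual single-arm posteriors. From now on, the posterior of our procedures always means this one.

\subsection{Searching for an Arm above a Level}

Fix a set $J\subseteq[K]$, a level $y$ and a budget $n$. Let $P^*(y)$ be the largest probability with which an $n$-round policy ends with some arm of $J$ having posterior mean at least $y$. We also fix a price $\nu>0$ for time and a number $L\ge\ln(eKn)+\max\{0,\ln(1/\nu)\}$. Put $N=\lceil L\rceil n$ and $p_j=\max_ap_{aj}$.

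It is convenient to work with Poisson numbers of samples. A \emph{step} with arm $a$ draws independent $\xi_j\sim\mathrm{Poisson}(1)$, plays $a$ for $\max\{1,\xi_1,\dots,\xi_K\}$ rounds, and keeps the observations of $j$ from the first $\xi_j$ rounds only. It delivers a $\mathrm{Poisson}(p_{aj})$ number of samples of each arm $j$, independently across arms.

The \emph{state} of an arm is the number of its samples and the number of ones among them, counted from the start of the search. The arm \emph{hits} as soon as its posterior mean is at least $y$. It is \emph{exhausted} if it has $n$ samples and has not hit. In both cases its later samples are discarded.

A \emph{follow-up} of $j$ makes steps with an arm attaining $p_j$, retains only the samples of $j$, and ends at a stopping time. For each state of $j$, define
\[
U_j=\max_{\text{follow-ups}}\big(\PP[j\text{ hits}]-\nu\,\EE[\text{number of steps}]\big)\in[0,1].
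\]
There are $O(n^2)$ states, so backward induction gives $U_j$ and an optimal follow-up in polynomial time. Let $U_j(x)$ be the random value of $U_j$ after a further $\mathrm{Poisson}(x)$ number of samples. A pair $(a,s)$, where $s\le8N$ is a power of two, is \emph{profitable} if
\begin{equation}\label{eq:profitable}
\sum_{j\in J}\EE\,U_j(sp_{aj})\ge\nu s .
\end{equation}

\begin{algorithm}[ht]
\caption{Search$(J,y,n,\nu)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE If $8N\nu>1$, stop.
\WHILE{no arm of $J$ has hit and some pair $(a,s)$ is profitable}
\STATE For $j\in J$, let $h_j$ be the probability that $j$ hits during $s$ steps with $a$ and the optimal follow-up of $j$ after them.
\STATE If $\sum_{j\in J}h_j\le1$, let $J'=J$. Otherwise choose $J'\subseteq J$ with $1\le\sum_{j\in J'}h_j\le2$.
\STATE Make $s$ steps with $a$, retaining only samples of arms in $J'$.
\STATE Run the optimal follow-up of each arm in $J'$.
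\ENDWHILE
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:search} considers only plans of a simple form: play one arm repeatedly, then examine the promising neighbors one at a time. An optimal policy can do much more, since it may choose each play to serve many of the currently promising arms at once. The next lemma shows that this freedom is worth only logarithmic factors.

\begin{lemma}\label{lem:search}
There is an absolute constant $C_0$ such that Algorithm~\ref{alg:search} ends with a hit with probability
\[
P\ge P^*(y)-C_0L^3n\nu,
\]
and plays at most $C_0LP/\nu$ rounds in expectation.
\end{lemma}

The reason is that one arm cannot gain much more than $\nu$ per step, since otherwise a follow-up would already collect that gain. The total gain from a play is then a sum of small independent terms. Such a sum is concentrated, so choosing the play adaptively helps little. The proof is in Appendix~\ref{app:upper}.

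\subsection{Simple Regret}

Let $\epsilon,\delta\in(0,1]$. Put $\eta=\delta/5$ and $H=\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$. Let $L=C\ln(eKn/(\epsilon\delta))$ for a large absolute constant $C$. Write $\mu_j$ for the current posterior mean of arm $j$. Each phase of Algorithm~\ref{alg:explore} first learns as much about the leading arm as any $n$-round policy could. It then searches for an arm that beats the leader by a random margin.

\begin{algorithm}[ht]
\caption{Explore$(n,\epsilon,\delta)$}\label{alg:explore}
\begin{algorithmic}[1]
\FOR{$\lceil2|H|\ln(1/\eta)\rceil$ phases}
\STATE Let $i\in\arg\max_j\mu_j$, and let $\Delta$ be the posterior expectation of $\theta^*-\theta_i$.
\STATE Play an arm attaining $p_i$ for $n$ rounds, retaining only samples of $i$. Let $Y$ be the new posterior mean of $i$.\label{line:leader}
\STATE Draw $h$ uniformly from $H$, and set $\nu=\epsilon(\Delta+\eta)/(2C_0L^3n|H|h)$.
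\STATE Run Search$([K]\setminus\{i\},\,Y+h,\,n,\,\nu)$.
\ENDFOR
\STATE Recommend an arm with the largest posterior mean.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:simple}
For every one-step graph and all independent priors, Algorithm~\ref{alg:explore} has simple regret at most
\[
(1+\epsilon)S^*(n)+\delta .
\]
It plays $O(nL^7/\epsilon)$ rounds in expectation. Its computation per round is polynomial in $n$, $L$ and the size of the graph and priors.
\end{theorem}

\subsection{Cumulative Regret}

For each power of two $n\le T$, consider the policy that runs Explore$(n,1,1/T)$ and then plays the recommended arm until round $T$. Before the first round, our final policy estimates the regret of each of these policies by $T^2$ simulations from the prior. It then runs the one with the smallest estimate.

\begin{theorem}\label{thm:regret}
This policy is efficient. For every one-step graph, all independent priors and every horizon, its regret satisfies
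\[
R(T)=O\Big(\sqrt{T\,(R^*+1)}\;\ln^{7/2}(eKT)\Big),
\]
with an absolute constant.
\end{theorem}

Theorems~\ref{thm:simple} and~\ref{thm:regret} are proved in Appendix~\ref{app:upper}. When $R^*\le T^\alpha$ the regret is $\widetilde O(T^{(1+\alpha)/2})$, which matches Corollary~\ref{cor:policy}. The hard instances have $K$ polynomial in $T$, so the logarithmic factor does not affect the exponent.

\subsection{Discussions}\label{sec:discussions}

Without side observations there is no polynomial price, by a standard argument. Discount the regret by the factor $1-1/T$. Restarting the optimal $T$-round policy every $T$ rounds gives discounted regret at most $R^*/(1-1/e)$. The Gittins index policy minimizes discounted regret \cite{gittins}, and each of the first $T$ rounds has weight at least $1/e$. Its $T$-round regret is therefore at most $e^2R^*/(e-1)$. Theorem~\ref{thm:variants}(a) shows that adding deterministic edges to this very model makes even polynomial approximation PSPACE-hard.

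Comparing Theorems~\ref{thm:hard} and~\ref{thm:simple} locates the difficulty. Finding a good arm \emph{quickly} is tractable. Finding it \emph{cheaply} is not, because the regret of using an arm as a source of information is itself unknown. The learner may have to explore in order to find cheap ways of exploring, and this can be nested to polynomial depth. Theorem~\ref{thm:regret} simply pays the full price for every exploratory round. In the worst case, no efficient policy does better by a power of $T$.

The bound of Theorem~\ref{thm:regret} contains no graph parameter and no term in $1/p_{ij}$ beyond what is already in $R^*$. In particular, if any policy has regret $T^{1-\zeta}$ with $\zeta\in(0,1]$, then an efficient one has regret $\widetilde O(T^{1-\zeta/2})$. The assumption of finite support serves only to specify the input. Rounding a continuous prior, such as a Beta prior, to a grid of mesh $(KT)^{-3}$ changes the regret of every policy by less than one.

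\section{Conclusion and Future Work}

With independent Bernoulli arms and one-step probabilistic graph feedback, efficient policies can guarantee regret $\widetilde O(\sqrt{T(R^*+1)})$, and a polynomially better guarantee would imply $\mathrm{PSPACE}=\mathrm{BPP}$. Simple regret carries no such price.

We have not determined the exact exponent in two neighboring models. For deterministic graphs with self-loops and $R^*\le T^\epsilon$, our results place it between $1/3$ and $1/2$ as $\epsilon\to0$. For cascade triggering we prove only the lower bound, since Lemma~\ref{lem:search} uses the independence of observations across arms.

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
If $8N\nu>1$, or if an arm has hit at the outset, no round is played and the lemma holds for $C_0\ge16$. Assume otherwise. Arms with $p_j=0$ can then be dropped from $J$.

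\paragraph{Tapes.}
Place the future samples of each arm $j$ at the points of its own rate-one Poisson process on $[0,\infty)$, which we call its \emph{tape}. The tapes are independent because the priors are. A step with $a$ in which $j$ is retained advances the position on tape $j$ by $p_{aj}$. We take $U_j(x)$ to be the value of $U_j$ at position $x$.

Being further along the tapes never hurts. A rule designed for earlier positions can be imitated from later ones by feeding it the tapes with a delay. The imitation makes the same steps and has read more of each tape, so it hits whenever the original rule does. Applied to follow-ups, this shows that $U_j(x)$ is a submartingale in $x$. Define
\[
D_{j,x}=\EE\big[U_j(2x)\mid\text{tape $j$ up to }x\big]-U_j(x).
\]
One possible follow-up from $x$ makes $\lceil x/p_j\rceil$ steps, which reach at least $2x$, and then continues optimally. Hence
\begin{equation}\label{eq:D}
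0\le D_{j,x}\le\nu\lceil x/p_j\rceil\qquad\text{and}\qquad\EE D_{j,x}\le\EE U_j(2x).
\end{equation}

\paragraph{From rounds to steps.}
Let $Q$ be the largest probability of a hit within $N$ steps, as a function of the states of the arms. In $\lceil L\rceil$ steps with $a$, arm $j$ receives a new sample with probability at least $1-e^{-Lp_{aj}}\ge(1-e^{-L})p_{aj}$. By thinning, these steps can simulate one round with edge probabilities $(1-e^{-L})p_{aj}$. Whenever the simulated round observes $j$, we supply the oldest unused sample of $j$. An $n$-round policy is thus simulated up to total variation $nKe^{-L}\le\nu$, and it sees an initial segment of at most $n$ samples from each tape. So the initial value of $Q$ is at least $P^*(y)-\nu$.

\paragraph{Bound the number of rounds.}
Consider one iteration of the loop, and let $t_j$ be the expected number of steps in the follow-up of $j$. Then $\EE U_j(sp_{aj})=h_j-\nu t_j\ge0$, and different arms hit independently.

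If $\sum_jh_j\le1$, the iteration hits with probability at least $\frac12\sum_jh_j$. By \eqref{eq:profitable}, its expected number of steps is $s+\sum_jt_j\le\sum_jh_j/\nu$. Otherwise it hits with probability at least $1/2$, and its expected number of steps is at most $8N+2/\nu\le3/\nu$.

In both cases the expected number of steps is at most $6/\nu$ times the probability of a hit. Summing over iterations gives at most $6P/\nu$ steps in expectation. Each step takes an independent number of rounds with mean at most $\ln(e+K\EE e^{\xi_1})=O(L)$.

\paragraph{Bound $Q$ when no pair is profitable.}
Suppose that no arm has hit and no pair is profitable, and measure tape positions from the current states. We show that
\begin{equation}\label{eq:stuck}
Q=O(L^2N\nu).
\end{equation}
Take any policy that makes $N$ steps with arms $a_1,\dots,a_N$. We may assume that it retains all arms of $J$, so its final position on tape $j$ is $x_j=\sum_tp_{a_tj}\le N$. Let $x_0=\nu/K$ and $\mathcal X=\{x_0,2x_0,4x_0,\dots\}\cap(0,N)$, so that $|\mathcal X|=O(L)$. Let $\bar x_j$ be the least number $2^kx_0\ge x_j$ with $k\ge0$.

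If arm $j$ hits, then $U_j(\bar x_j)=1$. Also
\[
U_j(\bar x_j)=U_j(x_0)+\sum_{x\in\mathcal X}\bOne{x_j>x}\big(U_j(2x)-U_j(x)\big).
\]
The step that crosses position $x$ is chosen before anything beyond $x$ is read. So the event $\{x_j>x\}$ is determined by tape $j$ up to $x$, the other tapes and the policy's own randomness. It follows that
\begin{equation}\label{eq:telescope}
\PP[\text{hit}]\le\sum_j\EE U_j(x_0)+\sum_{x\in\mathcal X}\EE\sum_j\bOne{x_j>x}D_{j,x}.
\end{equation}
Here $\EE U_j(x_0)\le U_j(0)+x_0$. Moreover $\sum_jU_j(0)\le\nu$, by the submartingale property and because no pair $(a,1)$ is profitable. The first sum in \eqref{eq:telescope} is therefore at most $2\nu$.

For the second sum, define
\[
w_{a,j,x}=\min\{1,2p_{aj}/x\}\,\bOne{p_{aj}\ge x/(2N)},\qquad W_{a,x}=\sum_jw_{a,j,x}D_{j,x}.
\]
Steps with $p_{a_tj}<x/(2N)$ contribute less than $x/2$ to $x_j$. Hence $\bOne{x_j>x}\le\sum_tw_{a_t,j,x}$, and so
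\begin{equation}\label{eq:charge}
\sum_j\bOne{x_j>x}D_{j,x}\le\sum_{t=1}^NW_{a_t,x}\le N\max_aW_{a,x}.
\end{equation}
The right side no longer depends on the policy.

The terms of $W_{a,x}$ are independent. By \eqref{eq:D} and $p_{aj}\le p_j$, each lies in $[0,3\nu]$. To bound the mean, consider an arm $j$ with $w_{a,j,x}>0$, and let $s_j\ge1$ be the least power of two with $s_jp_{aj}\ge2x$. Then $s_j\le8N$, $w_{a,j,x}\le8/s_j$ and $\EE D_{j,x}\le\EE U_j(s_jp_{aj})$. We group the arms by $s_j$ and use that no pair is profitable:
\[
\EE W_{a,x}\le\sum_{s}\frac8s\sum_j\EE U_j(sp_{aj})\le8\nu\big(1+\log_2(8N)\big),
\]
where $s$ runs over the powers of two up to $8N$. Lemma~\ref{lem:max} now gives $\EE\max_aW_{a,x}=O(L\nu)$. With \eqref{eq:telescope} and \eqref{eq:charge}, this proves \eqref{eq:stuck}.

\paragraph{Conclusion.}
The algorithm only advances the tapes. By the imitation argument, the initial value of $Q$ is at most its expected final value. The final value is $1$ after a hit and is otherwise bounded by \eqref{eq:stuck}. Thus $P^*(y)-\nu\le P+O(L^3n\nu)$.
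\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
We have $|H|=O(L)$ and $\nu\ge\epsilon\eta/(2C_0L^3n|H|)$, so $L$ meets the requirement of Lemma~\ref{lem:search} when $C$ is large. The quantity $\Delta$ can be computed in polynomial time because the posterior is a product.

Condition on the posterior at the start of a phase. Let $S$ be the optimal $n$-round simple regret for this posterior, and let $\Delta'$ be the value of $\Delta$ after the phase. Put $g=\EE[h\bOne{\text{hit}}]$. The largest posterior mean after the phase is at least $Y+h\bOne{\text{hit}}$, and $\EE Y=\mu_i$. Hence
\begin{equation}\label{eq:progress}
0\le\EE\Delta'\le\Delta-g .
\end{equation}

\paragraph{Bound the number of rounds.}
By Lemma~\ref{lem:search} and $g\le\Delta$, the expected length of the phase is at most
\[
n+\frac{2C_0^2L^4n|H|}{\epsilon(\Delta+\eta)}\,g=O(nL^5/\epsilon).
\]
There are $O(L^2)$ phases.

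\paragraph{Bound the gain of an optimal policy.}
Consider an optimal $n$-round policy for the current posterior. Generate its observations of arm $i$ from independent uniform variables $\omega_t$, so that $i$ is observed in round $t$ when $\omega_t\le p_{a_ti}$. Reveal in advance all the $\omega_t$, and the rewards $X_t(i)$ of all rounds with $\omega_t\le p_i$. These data include everything the policy can learn about $i$. They are independent of the other arms, and the resulting posterior mean of $i$ has the law of $Y$ in line~\ref{line:leader}.

Let $\mu_j'$ be the final posterior means of the other arms under this policy. Its recommendation has expected mean at most $\EE\max\{Y,\max_{j\ne i}\mu_j'\}$. Every $z\le1$ satisfies $z_+\le\eta+\sum_{h\in H}h\bOne{z\ge h}$. Therefore
\[
\Delta-S\le\EE\Big(\max_{j\ne i}\mu_j'-Y\Big)_+\le\eta+\EE\sum_{h\in H}h\,P^*(Y+h),
\]
where $P^*$ refers to $J=[K]\setminus\{i\}$.

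\paragraph{Iterate.}
Lemma~\ref{lem:search} and the choice of $\nu$ now give
\[
|H|\,g\ge\Delta-S-\eta-\frac\epsilon2(\Delta+\eta)\ge\Big(1-\frac\epsilon2\Big)\Delta-S-2\eta .
\]
A policy may ignore the data from earlier phases, so $\EE S\le S^*(n)$. Let $\Delta_k$ be the value of $\Delta$ after $k$ phases, and put
\[
z_k=\EE\Delta_k-\frac{S^*(n)+2\eta}{1-\epsilon/2}.
\]
By \eqref{eq:progress}, $z_{k+1}\le\big(1-(1-\epsilon/2)/|H|\big)z_k$. Since $z_0\le1$, we have $z_k\le\eta$ after the last phase. The simple regret is the final value of $\EE\Delta_k$, which is at most $(1+\epsilon)S^*(n)+5\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $L_T=\ln(eKT)$. For $n\le T$, run an optimal $T$-round policy for $n$ rounds and recommend one of its $n$ plays at random. This shows that $S^*(n)\le R^*/n$. Each exploratory round costs at most $1$. By Theorem~\ref{thm:simple}, the policy with parameter $n$ therefore has regret at most
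\[
O(nL_T^7)+2TR^*/n+1.
\]
If the horizon interrupts the exploration, the regret is only smaller.

Put $n_0=\sqrt{T(R^*+1)/L_T^7}\le T$. If $n_0<1$, the theorem follows from $R(T)\le T$. Otherwise a power of two in $(n_0/2,n_0]$ gives the stated bound.

The regret of one simulation lies in $[0,T]$, so each estimate has variance at most $1$. There are at most $1+\log_2T$ estimates, so selecting the smallest adds at most $2\sqrt{1+\log_2T}$ to the expected regret. Every simulation stops after $T$ rounds, so the total time is polynomial.
\end{proof}

\section{Technical Lemma}

We record a standard maximal inequality.

\begin{lemma}\label{lem:max}
Suppose that each of $W_1,\dots,W_K$ is a sum of independent random variables with values in $[0,b]$, and that $\EE W_a\le w$ for all $a$. Then $\EE\max_aW_a\le2w+b\ln K$. The sums may depend on one another.
\end{lemma}
\begin{proof}
Since $e^z\le1+2z$ on $[0,1]$, independence gives $\EE e^{W_a/b}\le e^{2w/b}$. By Jensen's inequality,
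\[
\EE\max_aW_a\le b\ln\sum_a\EE e^{W_a/b}\le2w+b\ln K.\qedhere
\]
\end{proof}

\end{document}
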